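# A short convergence proof, without KKT points, for a distributed gradient algorithm in constrained convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yi, Hong and Liu proposed a continuous-time algorithm for minimizing a sum of private objective functions under private inequality constraints. This note gives a short, self-contained proof of their convergence theorem. The data are convex and twice continuously differentiable, one objective has a positive definite Hessian, the graph is undirected and connected, an optimal solution exists, and the inequality multipliers start nonnegative. We show that the speed of a trajectory is non-increasing and square integrable, and convergence of the agents follows directly. The proof uses no KKT or saddle point theorem, no boundedness of trajectories, no invariance principle and no Barbalat lemma. In particular, it needs no constraint qualification.

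*Keywords:* Distributed optimization; Constrained optimization; Primal–dual dynamics; Multi-agent system

## 1. Introduction

The primal–dual gradient dynamics of Arrow, Hurwicz and Uzawa [1] is a standard tool for optimization over networks. Yi, Hong and Liu [2] adapted it to agents that keep both their objectives and their constraints private. Their main result [2, Theorem 4.4] states that every agent's estimate tends to the optimal solution.

The vector field is discontinuous, and several ways of handling this are known. Following Feijer and Paganini [3], the proof in [2] combines two Lyapunov functions, an analysis of mode switches and the hybrid invariance principle of [4]. Cherukuri, Mallada and Cortés [5] showed that a continuity hypothesis of that principle can fail for primal–dual dynamics, and used an invariance principle for Carathéodory solutions instead. Related treatments rely on maximal monotone mappings [6], projected dynamical systems [7] or observable certificates [8]. The simplest earlier argument that we know is due to Hatanaka, Chopra, Ishizaki and Li [9], who treat an algorithm of the same type with a storage function and Barbalat's lemma.

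These proofs share three stages. Duality theory supplies a KKT point, the distance to that point bounds the trajectory, and a limit theorem for bounded trajectories gives convergence. The first stage requires a constraint qualification. The hypothesis printed in [2], that the feasible set has an interior point, is not one: under it there may be no KKT point, and every trajectory may be unbounded (Example 4.4).

In this note we remove all three stages. We compare the trajectory $z(t)$ with its own time shifts, and integrate the derivative of the Lagrangian. This gives $|\dot z|=o(t^{-1/2})$ and $|z|=O(t^{1/2})$. Suboptimality, disagreement and constraint violation are all at most $(1+|z|)|\dot z|$, so the theorem follows.

The ingredients have a history. The squared speed is the Lyapunov function of [2,3], and the time-shift argument for its monotonicity is standard for monotone evolution equations [10]. Combining it with an indefinite potential goes back to Brayton and Moser [11]. Convergence without multipliers has been studied for discrete augmented Lagrangian methods, for example in [12]. What we add is the estimate in Lemma 4.2, which needs neither an equilibrium nor a bounded trajectory, and the resulting proof.

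The comparison with [9] needs one qualification. If Slater's condition is assumed and the multiplier theorem is taken for granted, the idea of [9] can be condensed into fewer lines than our Section 4. We do this in Section 5.2. Our main proof is simpler in what it relies on, and to our knowledge it is the first to cover the hypotheses of [2] as printed.

Section 2 states the problem and Section 3 recalls the algorithm. Section 4 proves convergence. Section 5, which the main theorem does not need, discusses the multipliers, and Section 6 concludes.

*Notations:* $|\cdot|$ is the Euclidean norm and $\otimes$ is the Kronecker product. Inequalities between vectors are componentwise.

## 2. Problem formulation

Agent $i\in\{1,\dots,N\}$ holds convex, twice continuously differentiable functions $f_i,g^i_1,\dots,g^i_{J^i}:\mathbf R^m\to\mathbf R$.

**Problem 1.**
$$\min_{w\in\mathbf R^m} f(w)=\sum_{i=1}^N f_i(w)\quad\text{subject to}\quad g^i_j(w)\le0\ \text{ for all } i,j.$$

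The agents communicate over a graph with adjacency matrix $[a_{ij}]$ and Laplacian $L$.

**Assumption 1.** For at least one $i$, the Hessian $\nabla^2f_i$ is positive definite at every point.

**Assumption 2.** Problem 1 has an optimal solution $x^*$.

**Assumption 3.** The graph is undirected and connected.

By Assumption 1, $f$ is strictly convex, so $x^*$ is unique. By Assumption 3, $\bar L=L\otimes I_m$ is symmetric and positive semidefinite, and its kernel consists of the vectors $(w,\dots,w)$.

**Remark 2.1.** Assumptions 1 and 3 are those of [2]. Assumption 2 of [2] also asks that the feasible set have an interior point, and that paper reads this as Slater's condition. Our assumption is weaker than both, so we cover the theorem of [2] under either reading.

## 3. Distributed optimization algorithm

The algorithm of [2] is
$$
\begin{aligned}
\dot x_i&=-\nabla f_i(x_i)-\sum_{j=1}^Na_{ij}(x_i-x_j)-\sum_{j=1}^Na_{ij}(v_i-v_j)-\sum_{j=1}^{J^i}\lambda_{ij}\nabla g^i_j(x_i),\\
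\dot v_i&=\sum_{j=1}^Na_{ij}(x_i-x_j),\qquad
\dot\lambda_{ij}=[g^i_j(x_i)]^+_{\lambda_{ij}},
\end{aligned}\tag{1}
$$
where $[p]^+_\lambda$ equals $p$ if $p>0$ or $\lambda>0$, and equals $0$ otherwise. As in [2], the $\lambda_{ij}$ start nonnegative, and therefore stay so.

A *solution* is a locally absolutely continuous curve that satisfies (1) at almost every time. The times at which it does are called *regular*. The Appendix checks that each initial state gives exactly one solution, defined for all $t\ge0$.

Translating all the $x_i$ by $x^*$ and subtracting a constant from $f_1$ preserves the form of (1). We therefore assume
$$x^*=0,\qquad f(0)=0.$$
Let $x,v,\lambda$ be the stacked variables, and let $g(x)$, with components $g_k(x)$, stack the values $g^i_j(x_i)$. Put $y=(v,\lambda)$, $z=(x,y)$ and
$$F(x)=\sum_{i=1}^Nf_i(x_i)+\tfrac12x^T\bar Lx,\qquad c(x)=(\bar Lx,\ g(x)),\qquad \mathcal L(x,y)=F(x)+y^Tc(x).$$
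Then (1) reads
$$\dot x=-\nabla_x\mathcal L(x,y),\qquad \dot v=\bar Lx,\qquad \dot\lambda_k=[g_k(x)]^+_{\lambda_k}.$$
We measure the agents' error by
$$\phi(x)=\max\{F(x),\ |\bar Lx|,\ g_1(x),\ g_2(x),\dots\}.$$

**Lemma 3.1.** *Under Assumptions 1–3, $\nabla^2F$ is positive definite everywhere, the sublevel sets of $\phi$ are compact, and $\phi(x)\to0$ implies $x\to0$.*

**Proof.** All terms of $d^T\nabla^2F(x)d=\sum_id_i^T\nabla^2f_i(x_i)d_i+d^T\bar Ld$ are nonnegative. If they all vanish, then the $d_i$ are equal and one of them is zero, so $d=0$.

The function $\phi$ is convex and $\phi(0)=0$. If $\phi(x)\le0$, then $x=(w,\dots,w)$ with $w$ feasible and $f(w)\le0$, so $x=0$. Hence $\delta=\min_{|x|=\varepsilon}\phi(x)$ is positive for every $\varepsilon>0$. Convexity gives $\phi(x)\ge\delta|x|/\varepsilon$ for $|x|\ge\varepsilon$, which proves both claims about $\phi$. □

The next lemma contains everything that the convergence proof uses about the algorithm. Write $\ell(t)=\mathcal L(x(t),y(t))$.

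**Lemma 3.2.** *Under Assumptions 1–3, at every regular time and for every $z'=(x',y')=(x',v',\lambda')$ with $\lambda'\ge0$,*
$$(z-z')^T\dot z\le-(x-x')^T\nabla F(x)+y^Tc(x')-y'^Tc(x),\tag{2}$$
$$x^T\dot x\le-\ell,\qquad z^T\dot z\le-F(x),\tag{3}$$
$$|\dot z|^2=\dot\ell+2|\dot x|^2,\tag{4}$$
$$\phi(x)\le\max\{F(x),|\dot z|\}.\tag{5}$$

**Proof.** We have $\dot v=\bar Lx$ and $\dot\lambda_k\ge g_k(x)$, which gives (5). The last inequality is strict only when $\lambda_k=\dot\lambda_k=0$. Therefore
$$y^T\dot y=y^Tc(x),\qquad y'^T\dot y\ge y'^Tc(x),\qquad |\dot y|^2=\dot y^Tc(x).$$

Convexity of $y^Tc(\cdot)$ gives
$$(x-x')^T\dot x\le-(x-x')^T\nabla F(x)+y^Tc(x')-y^Tc(x).$$
Adding $(y-y')^T\dot y\le(y-y')^Tc(x)$ yields (2).

Convexity of $\mathcal L(\cdot,y)$ gives $x^T\dot x\le\mathcal L(0,y)-\ell=\lambda^Tg(0)-\ell\le-\ell$. Adding $y^T\dot y=\ell-F(x)$ completes (3).

Finally, the chain rule gives $\dot\ell=-|\dot x|^2+\dot y^Tc(x)=|\dot y|^2-|\dot x|^2$, which is (4). □

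## 4. The convergence analysis

Fix a solution of (1). After discarding an initial piece, we may assume that $t=0$ is regular. Put
$$M=|\dot z(0)|,\qquad q=\dot x^T\nabla^2F(x)\dot x.$$
Pointwise statements involving derivatives refer to regular times.

We first show that the trajectory never speeds up.

**Lemma 4.1.** *Under Assumptions 1–3, $|\dot z|$ is non-increasing and $\int_0^\infty q\,dt\le M^2/2$.*

**Proof.** Let $z'$ be a second solution. Add (2) to the same inequality with $z$ and $z'$ exchanged. The terms containing $c$ cancel, so almost everywhere
$$\frac{d}{dt}\,\frac12|z-z'|^2\le-(x-x')^T\big(\nabla F(x)-\nabla F(x')\big)\le0.\tag{6}$$
Take $z'(t)=z(t+h)$, integrate between regular times $t_1<t_2$, divide by $h^2$ and let $h\downarrow0$. Fatou's lemma gives
$$\tfrac12|\dot z(t_2)|^2+\int_{t_1}^{t_2}q\,dt\le\tfrac12|\dot z(t_1)|^2 .$$
Since $q\ge0$, both claims follow. □

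The next step is to integrate (4). On a compact set, the term $|\dot x|^2$ is controlled by $q$. Outside a large compact set the cost $F$ is large, which (3) does not allow to happen often.

**Lemma 4.2.** *Under Assumptions 1–3, $\int_0^\infty|\dot z|^2dt<\infty$.*

**Proof.** By Lemma 3.1 we can choose $b>M$ with $F\ge-b$ on $\{\phi\le M\}$, and then $\mu>0$ with $\nabla^2F\succeq\mu I$ on $\{\phi\le3b\}$. Along the solution, (5) and $|\dot z|\le M$ show that $F(x)=\phi(x)$ whenever $\phi(x)>M$. Hence $F(x)\ge-b$, and
$$|\dot x|^2\le\frac q\mu+\frac{F(x)+b}{4b}\,|\dot z|^2 .$$
Indeed, both terms on the right are nonnegative. The first suffices if $\phi(x)\le3b$, and the second suffices otherwise. Substituting into (4) and rearranging gives
$$|\dot z|^2\le2\dot\ell+\frac4\mu\,q+\frac1b\,F(x)|\dot z|^2.\tag{7}$$

By (3), $\int_0^\tau F(x)\,dt\le\frac12|z(0)|^2$ for every $\tau\ge0$. By Lemma 4.1, each set $I_a=\{t\in[0,T]:|\dot z(t)|^2>a\}$ is, up to a null set, an interval $[0,\tau]$. So Fubini's theorem gives
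$$\int_0^TF(x)|\dot z|^2dt=\int_0^{M^2}\!\!\int_{I_a}F(x)\,dt\,da\le\tfrac12M^2|z(0)|^2 .$$
Integrating (7) and using Lemma 4.1 for $q$, we obtain
$$\int_0^T|\dot z|^2dt\le2\ell(T)+C,$$
with $C$ independent of $T$. Finally, $\ell(T)\le1$ for arbitrarily large $T$. Otherwise (3) would give $\frac d{dt}|x|^2\le-2$ from some time on, which is impossible. □

The main result now follows.

**Theorem 4.3.** *Let Assumptions 1–3 hold. For every solution of (1) with $\lambda(0)\ge0$,*
$$\lim_{t\to\infty}x_i(t)=x^*,\qquad i=1,\dots,N.$$

**Proof.** By Lemmas 4.1 and 4.2,
$$t\,|\dot z(t)|^2\le2\int_{t/2}^t|\dot z|^2d\tau\to0 .$$
By Lemma 4.2 and the Cauchy–Schwarz inequality, $|z(t)|=O(\sqrt t)$. Since $F(x)\le|z||\dot z|$ by (3), inequality (5) gives
$$0\le\phi(x)\le(1+|z|)\,|\dot z|\to0 .$$
Thus $\phi(x(t))\to0$ along regular times, and by continuity along all times. Lemma 3.1 gives $x(t)\to0$, which is the assertion in our coordinates. □

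The following example shows that an argument based on a KKT point cannot cover the hypotheses printed in [2].

**Example 4.4.** Take $m=1$, any connected undirected graph, and $f_i(w)=(w-1)^2$ for all $i$. Let the only constraint be $g^1_1(w)=\max\{w,0\}^3\le0$. These functions are convex and twice continuously differentiable. The feasible set $(-\infty,0]$ has interior points, and $x^*=0$.

At an equilibrium of (1), all the $x_i$ would equal some $w\le0$, where the derivative of $g^1_1$ vanishes. Summing the equations for $\dot x_i$ would then give $2N(w-1)=0$, a contradiction. So there is no equilibrium, that is, no KKT point. By Corollary 5.1 below, every trajectory is unbounded. Nevertheless, all agents converge to $x^*$ by Theorem 4.3.

## 5. Application to the multipliers

### 5.1. Convergence of the whole state

The proof in [2] also asserts that the whole state approaches a KKT point. This holds exactly when such a point exists. The equilibria of (1) are the points satisfying the KKT conditions
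$$\nabla_x\mathcal L(x,y)=0,\qquad\bar Lx=0,\qquad g(x)\le0,\qquad\lambda\ge0,\qquad\lambda^Tg(x)=0.\tag{8}$$

**Corollary 5.1.** *Let Assumptions 1–3 hold and let $\lambda(0)\ge0$. If (1) has an equilibrium, then $z(t)$ converges to an equilibrium. Otherwise $|z(t)|\to\infty$.*

**Proof.** Any cluster point of $z(t)$ as $t\to\infty$ is a limit along regular times. At these times,
$$\nabla_x\mathcal L=-\dot x,\qquad\bar Lx=\dot v,\qquad g(x)\le\dot\lambda,\qquad\lambda^Tg(x)=\lambda^T\dot\lambda .$$
Since $\dot z\to0$, the cluster point satisfies (8). So if there is no equilibrium, then $|z(t)|\to\infty$.

By (6), the distance from $z(t)$ to any equilibrium is non-increasing. If an equilibrium exists, $z$ is therefore bounded and has a cluster point. That point is itself an equilibrium, so the distance to it decreases to zero. □

### 5.2. A shortcut under Slater's condition

Suppose in addition that some $w$ satisfies $g^i_j(w)<0$ for all $i,j$. Consider the problem of minimizing $F$ subject to $\bar Lx=0$ and $g(x)\le0$, whose optimal value is $0$. The multiplier theorem [13, Theorem 28.2] provides $y^*=(v^*,\lambda^*)$ with $\lambda^*\ge0$ such that
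$$G(x):=\mathcal L(x,y^*)\ge0\quad\text{for all }x.$$
Since $G(0)=\lambda^{*T}g(0)\le0$ and $G$ is strictly convex, $G$ vanishes exactly at $0$. Moreover, $z^*=(0,y^*)$ satisfies (8), so the first case of Corollary 5.1 applies.

In this case Theorem 4.3 also follows from (2) alone. Taking $z'=z^*$ and using $x^T\nabla F(x)\ge F(x)$ and $y^Tc(0)\le0$, we get
$$\frac d{dt}\,\frac12|z-z^*|^2\le-G(x).$$
Hence $z$ is bounded, and $\gamma(t)=G(x(t))$ is integrable with bounded derivative. Then $\frac d{dt}\gamma^2=2\gamma\dot\gamma$ is integrable, so $\gamma$ has a limit, which must be $0$. Every cluster point of $x(t)$ is thus a zero of $G$, and $x(t)\to0$.

This is a condensed form of the method of [9], with Barbalat's lemma replaced by an elementary device like that of [14]. We claim no new idea in this subsection.

## 6. Conclusions

Under Assumptions 1–3 and with nonnegative initial inequality multipliers, the convergence theorem of [2] follows from two facts about the speed of a trajectory: it is non-increasing, and it is square integrable. Neither fact requires duality theory or an invariance principle. The existence of a KKT point decides whether the multipliers converge, while the agents converge in either case. It would be interesting to find a comparable argument for time discretizations of (1).

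## Appendix. Existence and uniqueness of solutions

Well-posedness is taken for granted in [2] and is standard for projected systems (see [5]). For completeness, we give a direct argument using Skorokhod's reflection map [15]. For a continuous path $\eta$, define componentwise
$$(R\eta)(t)=\eta(t)+\max_{0\le\tau\le t}\max\{0,-\eta(\tau)\}.$$
The map $R$ is Lipschitz in the supremum norm. So Picard iteration solves
$$\dot x=-\nabla_x\mathcal L\big(x,(v,R\eta)\big),\qquad\dot v=\bar Lx,\qquad\dot\eta=g(x),\qquad\eta(0)=\lambda(0)\ge0$$
on a short interval, for any given $x(0)$ and $v(0)$.

The path $\lambda=R\eta$ is Lipschitz and nonnegative. Each $\lambda_k-\eta_k$ is nondecreasing, and is locally constant where $\lambda_k>0$. Let $t>0$ be a point of differentiability of $\lambda$. If $\lambda_k(t)>0$, then $\dot\lambda_k=g_k(x)$. If $\lambda_k(t)=0$, then $t$ minimizes $\lambda_k$, so $0=\dot\lambda_k\ge g_k(x)$. In both cases $\dot\lambda_k=[g_k(x)]^+_{\lambda_k}$, so we have a local solution of (1).

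Uniqueness follows from (6). By (3) and convexity, $z^T\dot z\le-F(x)\le|\nabla F(0)|\,|z|$. Thus $z$, and with it $\dot z$, is bounded on bounded time intervals, and the solution extends to $[0,\infty)$.
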